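# Decision-Theoretic and Separate Specifications of Credal Networks: A Direct Proof of Their Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A credal network describes a set of Bayesian networks sharing one graph. Antonucci and Zaffalon showed how to specify any such set by means of decision nodes. Their main theorem states that the model is unchanged when these nodes are replaced by uncertain nodes with vacuous credal sets, so that algorithms for separately specified nets apply to all credal nets. Their proof analyzes the vertices of the strong extension. We prove the theorem, in full generality, by computing a single expectation: if all the entries of the decision functions are drawn independently, the average of the resulting Bayesian networks is the one whose tables governed the draws. This randomization comes from Kuhn's work on extensive games. The proof uses no extreme points, compactness or induction, and it covers zero probabilities without a separate case.

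*Keywords:* Credal Networks, Bayesian Networks, Strong Extension, Decision Nodes, Mixed Strategies, Imprecise Probabilities.

## 1 Introduction

Credal networks (Section 3) [1] are graphical models in which the probabilities of a Bayesian network are only partly known. Such a net is *separately specified* when each conditional mass function can be chosen in its own set, whatever is chosen for the others. Most inference algorithms are designed for this case.

Many problems, however, impose constraints that tie these choices together. Building on a transformation of Cano, Cano and Moral [2], Antonucci and Zaffalon [3] express such constraints by *decision nodes* (Section 4). Their main result [3, Theorem 2] says that every net given in this form is the marginal of a separately specified net. The substantial part is that randomizing the decision nodes yields only mixtures of what deterministic decisions yield.

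We know of two lines of argument for this fact in the literature on graphical models. The first treats one conditional mass function at a time, using the fact that the joint is affine in each of them. It underlies the vertex analysis of [3, Proposition 1], and also the recent interpolation argument of Huang and Darwiche [4, App. A.6]. The second starts from the optimality of pure strategies in influence diagrams (see [5] and [6, Proposition 2]), and needs a separating hyperplane to pass from optimal values to an equality of sets.

In this paper we write the mixture down and check it in one line (Section 5). The same device gives the description of the vertices (Section 6), which the theorem no longer depends on.

The device is not ours. Drawing an action independently for every situation that might arise is Kuhn's way of turning a behavior strategy into a mixed strategy [7]. Fox et al. [6, Sect. 4.1] recall his result for influence diagrams. The same product weights are placed on the response functions of Balke and Pearl [8] in causal modeling [9]. We do not claim to improve on Kuhn's argument for games. Our contribution is to carry it out directly on the factorization of the net, where it replaces all the convex geometry in [3] and needs no game tree. We are not aware of an earlier proof of the theorem in this form. None of the results just cited is used in our proofs.

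Section 7 contains some closing remarks. The proofs are in Appendix A.

## 2 Basic Notation and Bayesian Networks

All variables take finitely many values, and $\Omega_X$ is the set of values of $X$. The nodes of a finite directed acyclic graph (DAG) are identified with variables, and $\Pi_i$ stands for the parents of $X_i$. A root has exactly one parent configuration, the empty one. We write $\pi$ for an arbitrary element of $\Omega_{\Pi_i}$. Once a joint state of all the nodes is fixed, $x_i$ and $\pi_i$ denote the values it gives to $X_i$ and $\Pi_i$. Empty products equal one.

A *Bayesian network* (BN) over $\mathbf X$ consists of a DAG on $\mathbf X$ and a mass function $P(X_i|\pi)$ for every node $X_i$ and every $\pi\in\Omega_{\Pi_i}$. Its *joint* is the mass function

$$P(\mathbf x)=\prod_{X_i\in\mathbf X}P(x_i|\pi_i). \tag{1}$$

## 3 Credal Sets and Credal Networks

We write CH for the convex hull. A *credal set* is the convex hull of finitely many mass functions, and its marginals are taken element by element. The *vacuous* credal set for a non-empty $\Omega\subseteq\Omega_X$ consists of all the mass functions that vanish outside $\Omega$.

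A *credal network* (CN) is a finite, non-empty family of BNs on a common DAG. Its *strong extension* is the convex hull of their joints.

**Definition 1** *A separately specified CN consists of a DAG and a credal set $K(X_i|\pi)$ for every node $X_i$ and every $\pi\in\Omega_{\Pi_i}$. Its strong extension is the convex hull of the joints (1) arising from all choices of $P(X_i|\pi)\in K(X_i|\pi)$.*

As in [3, Eq. (3)], the choices range over the whole of each credal set, and not only over its vertices.

## 4 Decision-Theoretic Specification of Credal Networks

The constructions in this section are those of [3, Sect. 6.1].

**Definition 2** *A decision-theoretic specification over $\mathbf X$ consists of:*

*(i) a DAG $\mathcal G'$ on $\mathbf X':=(\mathbf X_D,\mathbf X)$, where $\mathbf X_D$ are the decision nodes and $\mathbf X$ the uncertain nodes;*

*(ii) a non-empty set $\Omega_{X_i}^{\pi}\subseteq\Omega_{X_i}$ of admissible values, for every $X_i\in\mathbf X_D$ and $\pi\in\Omega_{\Pi_i}$;*

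*(iii) a mass function $P'(X_j|\pi)$, for every $X_j\in\mathbf X$ and $\pi\in\Omega_{\Pi_j}$.*

In [3] every value of a root decision node is admissible. We do not need this restriction.

A *strategy* $\mathbf s$ is a table with one entry $f_i(\pi)\in\Omega_{X_i}^{\pi}$ for every decision node $X_i$ and every $\pi\in\Omega_{\Pi_i}$. The strategies form a finite set $\Omega_{\mathbf S}$. We say that a joint state $\mathbf x'$ *follows* $\mathbf s$ if $x_i=f_i(\pi_i)$ for every $X_i\in\mathbf X_D$.

A strategy defines a BN on $\mathcal G'$ in which each decision node $X_i$, given $\pi$, equals $f_i(\pi)$ with probability one. With $W(\mathbf x'):=\prod_{X_j\in\mathbf X}P'(x_j|\pi_j)$, the joint of this BN is

$$P'_{\mathbf s}(\mathbf x')=\begin{cases}W(\mathbf x')&\text{if }\mathbf x'\text{ follows }\mathbf s,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

Let $P_{\mathbf s}(\mathbf X)$ be its marginal for $\mathbf X$. The *strong extension* of the specification is

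$$K(\mathbf X):=\mathrm{CH}\{P_{\mathbf s}(\mathbf X):\mathbf s\in\Omega_{\mathbf S}\}. \tag{3}$$

This is the strong extension of a CN over $\mathbf X$, whose graph is built as follows.

**Transformation 1** *Delete the decision nodes of $\mathcal G'$ one after another, each time joining every parent of the deleted node to every one of its children. Call the resulting DAG $\mathcal G$.*

**Theorem 1** ([3, Theorem 1]) *For every strategy $\mathbf s$, the mass function $P_{\mathbf s}(\mathbf X)$ is the joint of a BN on $\mathcal G$.*

We prove Theorem 1 for completeness. It justifies the name given to (3), and is not used in the proof of the equivalence.

## 5 From Decision-Theoretic to Separate Specification

### 5.1 The Equivalence

**Transformation 2** ([3, Transformation 4]) *Form a separately specified CN on $\mathcal G'$ by giving each uncertain node $X_j$ the singletons $\{P'(X_j|\pi)\}$, and each decision node $X_i$ the vacuous credal sets for the sets $\Omega_{X_i}^{\pi}$.*

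Choosing one element from each of these credal sets amounts to choosing, for every $X_i\in\mathbf X_D$ and $\pi\in\Omega_{\Pi_i}$, a mass function $Q_i(\cdot|\pi)$ that vanishes outside $\Omega_{X_i}^{\pi}$. We call such a family $Q$ a *selection*. Its joint is

$$P'_Q(\mathbf x')=W(\mathbf x')\prod_{X_i\in\mathbf X_D}Q_i(x_i|\pi_i). \tag{4}$$

By Definition 1, the strong extension of the new net is

$$\tilde K(\mathbf X')=\mathrm{CH}\{P'_Q: Q\text{ a selection}\}.$$

Let $\tilde K(\mathbf X)$ be its marginal for $\mathbf X$.

**Theorem 2** ([3, Theorem 2]) *For every decision-theoretic specification,*

$$K(\mathbf X)=\tilde K(\mathbf X). \tag{5}$$

**Corollary 1** *Every inference about $\mathbf X$ based on the strong extension has the same answer before and after Transformation 2.*

The proof consists in verifying that $P'_Q$ is the mixture of the joints $P'_{\mathbf s}$ with weights

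$$w_Q(\mathbf s):=\prod_{X_i\in\mathbf X_D}\ \prod_{\pi\in\Omega_{\Pi_i}}Q_i(f_i(\pi)|\pi). \tag{6}$$

As an example, take $A\to D$ with $A$ uncertain, $D$ a decision node, both binary, and all values admissible. Let $Q(d|a)=\frac13$ and $Q(d|\neg a)=\frac14$. The four strategies have the following weights.

| $f(a)$ | $f(\neg a)$ | $w_Q$ |
|:-:|:-:|:-:|
| $d$ | $d$ | $1/12$ |
| $d$ | $\neg d$ | $1/4$ |
| $\neg d$ | $d$ | $1/6$ |
| $\neg d$ | $\neg d$ | $1/2$ |

The state $(a,d)$ follows only the first two strategies. The mixture therefore gives it probability $(\frac1{12}+\frac14)P'(a)=\frac13P'(a)$, in agreement with (4).

### 5.2 Comparison with the Proof by Vertices

The inclusion $\tilde K(\mathbf X)\subseteq K(\mathbf X)$ is obtained in [3] from three facts.

1. The set $\tilde K(\mathbf X')$ is the convex hull of its vertices. This set is defined from a generally infinite family, so the fact needs a justification, such as compactness and Minkowski's theorem.
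2. Every vertex of a strong extension is a product of vertices of the local credal sets [3, Proposition 1].
3. The vertices of a vacuous credal set are degenerate mass functions.

The second fact is proved there by contradiction. A non-extreme $P(X_t|\pi)$ is split into vertices, which exhibits the joint as a convex combination. If $\pi$ has probability zero, however, all the terms of that combination coincide, and no contradiction arises yet. The statement remains true, but the argument must be completed, for instance by induction on the number of non-extreme conditional mass functions.

The proof in Appendix A uses none of these three facts. It also avoids the induction implicit in expanding one conditional mass function at a time. That expansion, carried to its end, produces the weights (6), but they can be verified without it.

## 6 An Application: Vertices of the Strong Extension

Drawing local vertices in place of decisions gives the first two facts above at once, for any separately specified net and with no positivity assumption.

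**Proposition 1** (cf. [3, Proposition 1]) *The strong extension of a separately specified CN is the convex hull of the finitely many joints (1) in which every $P(X_i|\pi)$ is a vertex of $K(X_i|\pi)$. In particular, each of its vertices is such a joint.*

## 7 Conclusions and Outlooks

The equivalence between decision-theoretic and separate specifications comes down to one observation: a joint state consults exactly one entry of the strategy for each decision node, and different nodes consult different entries. All the entries can therefore be drawn independently in advance.

The observation also marks a limit on extensions of the language. Suppose that two binary root decision nodes were required to share one entry. They would agree under every strategy, whereas a common uniform mass function would make them differ with probability $\frac12$. This is the phenomenon of absent-mindedness discussed in [6]. Shared choices should thus be modeled by a common decision parent, as they are in [3].

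## A Proofs of the Theorems

Corollary 1 is immediate from (5). The three proofs below are independent of one another.

**Proof of Theorem 1** Call a directed path between two uncertain nodes *hidden* if all its interior nodes, if any, are decision nodes. A deletion in Transformation 1 only replaces two-arc paths through a decision node by arcs. It therefore creates no cycle, and does not change which pairs are joined by a hidden path. So $X_k\to X_j$ is an arc of $\mathcal G$ exactly when $\mathcal G'$ has a hidden path from $X_k$ to $X_j$.

Fix $\mathbf s$. For each $\mathbf x$, exactly one $\mathbf x_D$ makes $(\mathbf x_D,\mathbf x)$ follow $\mathbf s$: it is found by evaluating $x_i=f_i(\pi_i)$ in a topological order of $\mathcal G'$. Let $\pi_j^{\mathbf s}(\mathbf x)$ be the configuration of the $\mathcal G'$-parents of $X_j$ in this joint state. By (2),

$$P_{\mathbf s}(\mathbf x)=\prod_{X_j\in\mathbf X}P'\big(x_j\,\big|\,\pi_j^{\mathbf s}(\mathbf x)\big).$$

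To compute $\pi_j^{\mathbf s}(\mathbf x)$, one goes backwards from $X_j$ through decision nodes and stops at uncertain ones. Hence it depends only on the values of the $\mathcal G$-parents of $X_j$, and the product has the form (1) for $\mathcal G$. $\square$

**Proof of Theorem 2** Every $P'_{\mathbf s}$ is of the form $P'_Q$: let $Q_i(\cdot|\pi)$ put all its mass on $f_i(\pi)$.

Conversely, let $Q$ be a selection. Draw each entry $f_i(\pi)$ from $Q_i(\cdot|\pi)$, independently over all pairs $(i,\pi)$. Only admissible values can be drawn, so the result is a random strategy, whose distribution on $\Omega_{\mathbf S}$ is $w_Q$.

Fix a joint state $\mathbf x'$, and hence all the $x_i$ and $\pi_i$. The events $f_i(\pi_i)=x_i$, for $X_i\in\mathbf X_D$, concern distinct draws and are therefore independent. By (2) and (4),

$$\sum_{\mathbf s\in\Omega_{\mathbf S}}w_Q(\mathbf s)P'_{\mathbf s}(\mathbf x')
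=W(\mathbf x')\Pr[\mathbf x'\text{ follows }\mathbf s]
=W(\mathbf x')\prod_{X_i\in\mathbf X_D}Q_i(x_i|\pi_i)
=P'_Q(\mathbf x').$$

The weights do not depend on $\mathbf x'$, so $P'_Q$ is a convex combination of the $P'_{\mathbf s}$.

The two families thus have the same convex hull, that is, $\tilde K(\mathbf X')=\mathrm{CH}\{P'_{\mathbf s}:\mathbf s\in\Omega_{\mathbf S}\}$. Summing out $\mathbf X_D$ is linear and so commutes with CH, which gives (5). $\square$

**Proof of Proposition 1** The joints built from local vertices belong to the strong extension by Definition 1.

Conversely, choose any $P(X_i|\pi)\in K(X_i|\pi)$ for all $i$ and $\pi$. Each is a point of a polytope, hence the mean of a random vertex $V_{i,\pi}$ of that polytope. Take these random vertices to be independent. For every $\mathbf x$,

$$\mathbb E\Big[\prod_i V_{i,\pi_i}(x_i)\Big]=\prod_i\mathbb E\big[V_{i,\pi_i}(x_i)\big]=\prod_iP(x_i|\pi_i).$$

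So every joint in Definition 1 is a convex combination of joints built from local vertices, which proves the first claim. The second holds because a vertex of the convex hull of a finite set belongs to that set. $\square$
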